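# Practically Imperfect: The Precision Threshold for Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits per edge weight are needed for a randomly sampled Gaussian Bayesian network on $m$ variables to be perfect. There is a sharp threshold at $m/2$ bits. Above it, every bounded sampling scheme succeeds with high probability on every graph. Below it, every sign-symmetric scheme fails with high probability on one simple graph, and double precision already fails with 125 variables. Nearly linear precision is also necessary for some graphs of degree three and for typical random graphs of logarithmic degree. In contrast, square roots of distinct primes give a perfect distribution on every graph.

## 1 INTRODUCTION

Suppose that the edge weights of a Gaussian Bayesian network are drawn at random and stored on a computer. How much precision does it take for the stored network to be perfect? With real weights, perfectness holds almost surely (Spirtes, Glymour & Scheines, 2000). Meek and Chickering (2003) observed that results of this kind say nothing about finite representations. For discrete networks with $m$ variables and boundedly many states, they showed that $m+O(\log m)$ bits per parameter suffice. They noted that their bounds are not tight and suggested extending the method to continuous variables. For Gaussian networks their method again gives $m+O(\log m)$ bits. The linear term comes from counting all conditioning sets, so one might take it to be an artifact of the proof.

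We show that for Gaussian networks exactly half of the linear term is real. With uniformly sampled $b$-bit weights, the worst-case probability of a non-perfect distribution is
$$\min\{1,\,2^{m-2b}\}\cdot 2^{o(m+b)}.$$
The lower bound comes from a subset-sum problem hidden in the choice of conditioning set. The upper bound is the main technical result. It shows that each accidental independence has probability about $2^{-2b}$ at most, whereas the Schwartz-Zippel theorem gives only about $2^{-b}$.

Later work on the prevalence of perfect, or *faithful*, distributions has concerned real parameters. The closest is that of Uhler, Raskutti, Bühlmann and Yu (2013), who bound the volume of the Gaussian parameters that are nearly non-perfect. Boeken, Forré and Mooij (2024) prove that perfectness is typical in much wider classes of networks. Neither volume nor topology determines how many grid points are exactly non-perfect, and we know of no earlier lower bound on precision that is comparable to the Meek-Chickering upper bound.

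The question matters for the evaluation of structure-learning algorithms, where synthetic data often come from Gaussian networks with random signed weights. Our results show that such a generative distribution can be expected to contain exact independencies that its graph does not imply.

## 2 GAUSSIAN NETWORKS AND PERFECT DISTRIBUTIONS

Let $\mathcal G=(V,E)$ be a directed acyclic graph (DAG) with $V=\{1,\dots,m\}$. A *Gaussian network* on $\mathcal G$ has a real *weight* $\beta_{wv}$ for each edge $w\to v$ and a *variance* $\omega_v>0$ for each vertex. Its distribution is defined by
$$X_v=\sum_{w\to v}\beta_{wv}X_w+\varepsilon_v, \tag{1}$$
where the $\varepsilon_v\sim \mathcal N(0,\omega_v)$ are independent. We write Equation 1 as $AX=\varepsilon$, so that $A_{vv}=1$ and $A_{vw}=-\beta_{wv}$. With $\Omega=\mathrm{diag}(\omega_v)$, the inverse covariance matrix is $K=A^{\mathsf T}\Omega^{-1}A$.

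Every vertex counts as its own ancestor. A common ancestor of $i$ and $j$ is *lowest* if none of its children is a common ancestor of $i$ and $j$.

### 2.1 PERFECTNESS

A distribution is *perfect* with respect to $\mathcal G$ if its conditional independencies are exactly those given by d-separation (Pearl, 1988). We need two known facts.

**Proposition 1** *(a) A Gaussian network is perfect if and only if $\mathrm{Cov}(X_i,X_j\mid X_C)\neq0$ whenever the vertices $i$ and $j$ are d-connected given $C$. (b) For every DAG and every choice of variances, some real weights give a perfect distribution.*

Part (a) is Proposition 7 of Meek and Chickering (2003), applied to Gaussian variables. Part (b) is the usual existence theorem (Spirtes et al., 2000; see Meek, 1995, Theorem 6). The variances can be prescribed because rescaling the variables changes them arbitrarily and preserves independence.

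## 3 SAMPLING THE WEIGHTS

Let $b\ge2$ and $N=2^b$. A *$b$-bit scheme* draws the weights independently, with possibly different distributions, from the set
$$\{\pm\delta,\ \pm2\delta,\ \dots,\ \pm N\delta\},$$
where the *step* $\delta$ is any positive real number. A weight thus consists of $b$ bits and a sign. We exclude zero because a zero weight deletes an edge.

Following Meek and Chickering, we call a scheme *$u$-bounded* if no value has probability greater than $u/2^b$. A scheme is *symmetric* if each weight has the same distribution as its negative. It is *fractional* if $\delta=1/Q$ for an integer $1\le Q\le N$. The *uniform* scheme, in which all values are equally likely, is symmetric and $\frac12$-bounded.

A popular choice draws weights uniformly from $[-2,-\frac12]\cup[\frac12,2]$ (e.g., Zheng, Aragam, Ravikumar & Xing, 2018). Every double-precision number in this range is a multiple of $2^{-53}$. Rounding to double precision therefore gives a symmetric, fractional 54-bit scheme. Single precision gives a 25-bit scheme.

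Unless we say otherwise, the variances are arbitrary fixed positive reals. Our bounds do not depend on their values, so they also cover variances sampled independently of the weights.

## 4 SAMPLING PERFECT GAUSSIAN DISTRIBUTIONS

We state the results here and prove them in Section 6. The letter $c$ denotes a sufficiently large absolute constant.

**Theorem 1** *For every DAG with $m$ vertices and every $u$-bounded $b$-bit scheme, the probability that the sampled distribution is not perfect is at most*
$$u^2\,m^7\,2^{\,m-2b+cb/\log_2 b}.$$

For the converse, let $\mathcal D_m$ be the DAG with edges $1\to h\to m$ for $h=2,\dots,m-1$. This graph is also one of the examples of Uhler et al. (2013).

**Theorem 2** *Let $m\ge4$ and sample the weights of $\mathcal D_m$.*

*(a) Under any symmetric $b$-bit scheme, the probability that the distribution is perfect is at most $4m\,2^{2b-m}$.*

*(b) Under the uniform $b$-bit scheme, the probability that it is not perfect is at least $\min\{1,2^{m-2b}\}\,m^{-2}\,2^{-cb/\log_2 b}$.*

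Theorems 1 and 2(b) give the estimate in the introduction. Theorems 1 and 2(a) locate the threshold.

**Corollary 1** *Fix $u$, let $m\to\infty$, and use any symmetric $u$-bounded $b$-bit scheme. If $b\ge m/2+cm/\log_2m$, the probability of a perfect distribution tends to 1, uniformly over all DAGs. If $b\le m/2-\log_2m$, it tends to 0 on $\mathcal D_m$.*

For the double-precision scheme of Section 3, the network $\mathcal D_{125}$ is perfect with probability less than $0.005$. In single precision the same is true of $\mathcal D_{66}$.

The need for high precision is not peculiar to $\mathcal D_m$. It arises whenever two vertices have many nearby lowest common ancestors.

**Theorem 3** *Suppose that $i$ and $j$ have $k\ge2$ lowest common ancestors from which every directed path to $i$ or $j$ has at most $\ell$ edges. With equal variances and a symmetric fractional $b$-bit scheme, the probability of a perfect distribution is at most $(m2^b)^{2\ell}\,2^{-k}$.*

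For example, take two complete binary trees that share their $k=2^\ell$ leaves, and direct all edges toward the two roots. This graph has $m=3k-2$ vertices and maximum degree three, and it requires $(\frac16-o(1))\,m/\log_2m$ bits.

Theorem 3 also applies to the random graphs used in simulations. The *random DAG with density $d$* contains each edge $v\to w$, for $v<w$, independently with probability $d/m$.

**Theorem 4** *Let $d\ge3\ln m$ and $d\,(b+\log m)\log m=o(m)$. Give the random DAG with density $d$ equal variances and weights from a symmetric fractional $b$-bit scheme. Then the probability of a perfect distribution tends to 0.*

At $d=3\ln m$, every precision $b=o(m/\log^2m)$ therefore fails.

Our last result shows that the obstruction comes from the number format. A different finite representation removes it.

**Theorem 5** *For every DAG, if the variances are rational and the weights are nonzero rational multiples of the square roots of distinct primes, then the distribution is perfect.*

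The first $|E|$ primes give an explicit perfect distribution whose squared weights are integers of $O(\log m)$ bits.

## 5 DISCUSSION

Our lower bounds exploit the exponential number of conditioning sets. An algorithm that conditions on at most $s$ variables needs less precision. The proof of Theorem 1 shows that $(\frac s2+O(1))(1+o(1))\log_2m$ bits preserve, with high probability, all the dependencies that such an algorithm can test.

Three questions remain. We do not know whether the window in Corollary 1 can be narrowed to $O(\log m)$. For graphs of bounded degree, we leave a gap between order $m/\log m$ and order $m$. Finally, our lower bounds use random signs, so they do not determine how many bits are needed when fixed-point weights are chosen deliberately.

## Acknowledgements

Several ideas are borrowed. The union bound over singleton statements is from Meek and Chickering (2003). The principle that nonlinear hypersurfaces contain few integer points underlies the dimension growth theorems (Heath-Brown, 2002; Vermeulen, 2024), which Grebennikov and Kwan (2025) apply to anticoncentration. Those theorems have constants that depend on the number of variables, so we argue directly. Proposition 3 is a standard argument in the style of Bombieri and Pila (1989) and Heath-Brown (2002). Proposition 8 is the familiar pigeonhole argument for subset sums; compare the threshold for number partitioning of Borgs, Chayes and Pittel (2001). Chen and Kao (2000) used square roots of primes to test polynomial identities.

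## 6 APPENDIX: PROOFS

The plan for Theorem 1 is as follows. We first show that a polynomial whose zero set looks like a hyperbola in two of its variables vanishes with probability roughly $N^{-2}$ at most. We then express conditional covariances through the cofactors of one symmetric matrix. Finally, we use the sign symmetries of that matrix to cover the zeros of each cofactor by the zeros of at most $3m$ such polynomials. The lower bounds all follow from one fact about random signs.

### 6.1 POLYNOMIALS

Polynomials have real coefficients. Their variables are the $n=|E|$ weights, drawn from a $u$-bounded $b$-bit scheme, and we put $\epsilon=u/N$. We use the Schwartz-Zippel theorem in the following form: a nonzero polynomial of degree at most $D$ in each variable vanishes with probability at most $Dn\epsilon$.

Let $g$ and $h$ be nonzero coprime polynomials of degree at most two in each variable, and let $y$ be a variable. Their *eliminant* is their resultant with respect to $y$, unless one of them does not involve $y$, in which case it is that polynomial. The eliminant is nonzero, does not involve $y$, lies in the ideal $(g,h)$, and has degree at most eight in each variable.

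**Proposition 2** *Consider finitely many polynomials of degree at most two in each variable, not all zero and with no nonconstant common factor. The probability that they all vanish is at most $16n^2\epsilon^2$.*

**Proof**: We use induction on $n$. If some member is a nonzero constant, the probability is zero; this includes the case $n=0$. Otherwise choose a nonzero member $g$. For each irreducible factor of $g$, the linear combinations of the members that it divides form a proper subspace of their span. Some linear combination $h$ is therefore coprime to $g$. Fix a variable $y$ and let $\rho$ be the eliminant of $g$ and $h$.

The coefficients of the members, viewed as polynomials in $y$, satisfy the hypothesis in $n-1$ variables. At a common zero of the members, either all these coefficients vanish, or $\rho=0$ and $y$ takes one of at most two values determined by the other variables. The probability is at most $16(n-1)^2\epsilon^2+8n\epsilon\cdot2\epsilon\le16n^2\epsilon^2$. □

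**Proposition 3** *There is a number $\tau=2^{O(b/\log b)}$ with the following property. If $q,r\in\mathbb R[y]$ are coprime, both have degree at most two, and $q$ is not constant, then $xq(y)+r(y)=0$ has at most $\tau$ integer solutions with $|x|,|y|\le N$.*

**Proof**: No solution has $q(y)=0$, so distinct solutions have distinct values of $y$. We may assume that there are at least five solutions. Requiring $x\tilde q(y)+\tilde r(y)$ to vanish at five of them imposes five homogeneous linear equations on the six coefficients of two polynomials $\tilde q,\tilde r$ of degree at most two. These equations have integer coefficients of size at most $N^3$. By Cramer's rule they have a nonzero integer solution with entries of size $N^{O(1)}$.

The polynomial $\tilde qr-\tilde rq$ has degree at most four and has five roots, so it is zero. Dividing $\tilde q$ and $\tilde r$ by their greatest common divisor in $\mathbb Z[y]$ gives a scalar multiple of $(q,r)$. We may thus assume that $q$ and $r$ have integer coefficients of size $N^{O(1)}$.

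Let $R$ be their resultant, or let $R=r$ if $r$ is constant. Then $R$ is a nonzero integer of size $N^{O(1)}$ in the ideal $(q,r)$ of $\mathbb Z[y]$. At a solution, $q(y)$ divides $r(y)$ and hence divides $R$. Each value of $q$ is attained at most twice. The claim now follows from the divisor bound: a positive integer of size at most $T$ has at most $T^{O(1/\log\log T)}$ divisors (Hardy & Wright, 1979, Theorem 317). □

We call a polynomial *curved* if it has degree at most two in each variable and can be written as $xq+r$, where $x$ is a variable, $q$ and $r$ are coprime and do not involve $x$, and $q$ is not constant.

**Proposition 4** *A curved polynomial vanishes with probability at most $(\tau+26n^2)\epsilon^2$.*

**Proof**: After rescaling the variables by $\delta$, we may assume that they are integers. Choose a variable $y$ that occurs in $q$. Let $\rho$ be the eliminant of $q$ and $r$, multiplied by the leading coefficient of $q$ as a polynomial in $y$. Then $\rho$ is nonzero, involves neither $x$ nor $y$, and has degree at most ten in each variable. We cover the event $xq+r=0$ by three cases.

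1. $\rho\ne0$. Once all variables other than $x$ and $y$ are fixed, Proposition 3 applies. This case has probability at most $\tau\epsilon^2$.
2. $\rho=0$ and $q\neq0$. The other variables determine $x$, so this case has probability at most $10n\epsilon\cdot\epsilon$.
3. $q=0$. Then $r=0$ as well, and Proposition 2 bounds the probability by $16n^2\epsilon^2$. □

For a vertex $v$, let $\sigma_v$ be the substitution that negates the weights of all edges into or out of $v$. We call a polynomial $F$ *balanced* if $\sigma_vF=\pm F$ for every $v$.

**Proposition 5** *Let $F$ be balanced, with degree at most two in each variable and degree exactly one in $x$. Let $f=xq+r$ be the irreducible factor of $F$ that involves $x$. Then $f$ is balanced. If $q$ is not constant, or if $r$ has degree exactly one in some variable, then $f$ is curved.*

**Proof**: Up to scalars, only one irreducible factor of $F$ involves $x$. Hence $\sigma_vf$ is a scalar multiple of $f$, and the scalar is $\pm1$ because $\sigma_v$ is an involution. Irreducibility makes $q$ and $r$ coprime, so $f$ is curved if $q$ is not constant.

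Suppose that $q$ is constant and $r=yr_1+r_2$, where $r_1\ne0$ and neither $r_1$ nor $r_2$ involves $y$. If $r_1$ were constant, then $f$ would contain both of the monomials $x$ and $y$. Some vertex $v$ lies on exactly one of the two corresponding edges, so this contradicts $\sigma_vf=\pm f$. Thus $r_1$ is not constant. A common factor of $r_1$ and $qx+r_2$ does not involve $x$ and therefore divides the constant $q$. The expression $f=yr_1+(qx+r_2)$ shows that $f$ is curved. □

### 6.2 COFACTORS

Let $V'=\{v':v\in V\}$ be a copy of $V$, and define the symmetric matrix
$$M=\begin{pmatrix}-\Omega&A\\A^{\mathsf T}&0\end{pmatrix},$$
indexed by $V'\cup V$. We call $v$ and $v'$ *mates* and write $\bar s$ for the mate of an index $s$. The matrix has three properties that we use repeatedly.

- The diagonal is constant, and $M_{s\bar s}=1$. Every other nonzero entry is the negative of a weight.
- Each weight occupies exactly one symmetric pair of positions. Every minor therefore has degree at most two in each weight.
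- The substitution $\sigma_v$ conjugates $M$ by the diagonal sign matrix with $-1$ at $v$ and $v'$. Every minor is therefore balanced.

For a set of indices $W$, let $M[W]$ be the principal submatrix on $W$. For $s,t\in W$, let $F_W(s,t)$ be the $(s,t)$ entry of the adjugate of $M[W]$. Then $F_W(t,t)=\det M[W-t]$. For $s\ne t$, cofactor expansion gives
$$F_W(s,t)=-\sum_{w\in W-s}M_{sw}\,F_{W-s}(w,t). \tag{2}$$
The cofactors on the right do not involve any weight in row $s$.

Given $C\subseteq V$, put $H=V\setminus C$ and $W=V'\cup H$. The Schur complement of $-\Omega$ in $M[W]$ is the positive definite matrix $K_{HH}$, whose inverse is the covariance matrix of $X_H$ given $X_C$. Thus $M[W]$ is invertible for all real weights, and for $i,j\in H$,
$$\mathrm{Cov}(X_i,X_j\mid X_C)=\frac{F_W(i,j)}{\det M[W]}. \tag{3}$$

We treat principal minors first.

**Proposition 6** *If $\det M[W]$ is not identically zero, then there is a nonzero balanced polynomial $D$ that vanishes at all of its real zeros. Moreover, $D$ has integer coefficients, total degree at most $m$, and degree at most one in each weight.*

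**Proof**: Write $W=R'\cup H$ with $R,H\subseteq V$. Then
$$\det M[W]=\det(-\Omega_{RR})\,\det\!\big(A_{RH}^{\mathsf T}\Omega_{RR}^{-1}A_{RH}\big).$$
At a real point, this vanishes exactly when the columns of $A_{RH}$ are linearly dependent. Take $D$ to be any $|H|\times|H|$ minor of $A_{RH}$ that is not identically zero, with $D=1$ if $H$ is empty. This is a minor of $M$, and each weight occurs only once in $A$. □

The next proposition is the key step.

**Proposition 7** *If $F_W(s,t)$ is not identically zero, then there is a list of at most $|W|+m$ curved polynomials with the following property. At every real zero of $F_W(s,t)$ at which all weights are nonzero, some polynomial on the list vanishes.*

**Proof**: Suppose first that $s=t$. Apply Proposition 6 to $W-t$, and consider an irreducible factor $f=xq+r$ of $D$, where $x$ is a weight that occurs in $f$. By Proposition 5, $f$ is balanced, and it is curved unless both $q$ and $r$ are constant. In that case balance forces $r=0$, so $f$ does not vanish at nonzero weights. The curved factors of $D$, of which there are at most $m$, form the list.

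For $s\neq t$ we use induction on $|W|$. Discard the terms of Equation 2 that are identically zero. If only one term remains, then up to sign $F_W(s,t)$ is a smaller cofactor, possibly multiplied by a weight. The list for that cofactor suffices.

If at least two terms remain, then one of them has $M_{sw}=-x$ for a weight $x$. Write
$$F_W(s,t)=xq_0+r_0,\qquad q_0=F_{W-s}(w,t)\neq0 .$$
Let $f=xq+r$ be the irreducible factor that involves $x$. Then $F_W(s,t)=gf$, with $q_0=gq$ and $r_0=gr$. At every zero of $F_W(s,t)$, either $f$ or the smaller cofactor $q_0$ vanishes. It is therefore enough to prove that $f$ is curved, because we can then add $f$ to the list for $q_0$.

By Proposition 5, we may assume that $q$ is constant, and we normalize it to 1. Then
$$r_0=q_0\,r,$$
and we must find a weight in which $r$ has degree exactly one.

If a second remaining term of Equation 2 carries a weight $y$ from row $s$, then $r_0$ has degree one in $y$ and $q_0$ does not involve $y$. Hence $r$ has degree one in $y$.

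Otherwise the only other term comes from the mate of $s$, and $r_0=-F_{W-s}(\bar s,t)\ne0$. Let $Y$ be the set of weights in row $\bar s$ of $M[W-s]$. Because $s$ has been deleted, every nonzero off-diagonal entry of this row is the negative of a weight in $Y$. By Equation 2, $F_{W-s}(\bar s,z)$ is then homogeneous of degree one in $Y$ for every $z\ne\bar s$. Note also that $w\ne\bar s$.

If $\bar s=t$, then $q_0=F_{W-s}(\bar s,w)$ has degree one in $Y$, while $r_0=-\det M[W-s-t]$ does not involve $Y$. This contradicts $r_0=q_0r$.

Hence $\bar s\neq t$, and $r_0$ is homogeneous of degree one in $Y$. Its factor $q_0$ is then homogeneous in $Y$ of degree zero or one. Negating all the weights in $Y$ conjugates $M[W-s]$ by the diagonal sign matrix with a single $-1$ at $\bar s$. Since neither $w$ nor $t$ equals $\bar s$, this leaves $q_0$ unchanged. So $q_0$ has degree zero in $Y$, and $r$ is homogeneous of degree one in $Y$. In particular, $r$ has degree exactly one in some member of $Y$. □

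### 6.3 MAIN RESULTS

**Proof of Theorem 1**: Suppose that $i$ and $j$ are d-connected given $C$. By Proposition 1(b), the numerator in Equation 3 is not identically zero. We have $|W|\le2m$ and $n\le m^2/2$. By Propositions 7 and 4, the numerator vanishes with probability at most
$$3m(\tau+26n^2)\epsilon^2\le24\,\tau m^5u^2\,2^{-2b}.$$
There are at most $m^22^{m-3}$ choices of $\{i,j\}$ and $C$. By Proposition 1(a), the probability of a non-perfect distribution is at most $3\tau u^2m^72^{m-2b}$. □

The lower bounds rest on the following fact.

**Proposition 8** *Let $z_1,\dots,z_k$ be random integers with $|z_h|\le L$. Suppose that their joint distribution is unchanged when any one of them is negated. Then the probability that no nonempty subfamily sums to zero is at most $(kL+1)2^{-k}$.*

**Proof**: We may replace each $z_h$ by $s_hz_h$, with independent uniform signs $s_h$, and then condition on the $z_h$. The sum $\sum_hs_hz_h$ has fixed parity and lies in $[-kL,kL]$, so it takes at most $kL+1$ values. If distinct sign vectors $s$ and $s'$ give the same value, then the terms $s_hz_h$ with $s_h\ne s'_h$ sum to zero. The sign vectors with no zero-sum subfamily therefore give distinct values, and there are at most $kL+1$ of them. □

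**Proof of Theorem 2**: Let $k=m-2$, and put $z_h=\beta_{1h}\beta_{hm}/\delta^2$ for each middle vertex $h$. These are nonzero integers of size at most $N^2$. Let $S$ be a nonempty set of middle vertices and let $C$ consist of the other middle vertices. Then 1 and $m$ are d-connected given $C$, and
$$X_m=\delta^2\Big(\sum_{h\in S}z_h\Big)X_1+\sum_{h\in C}\beta_{hm}X_h+\Big(\varepsilon_m+\sum_{h\in S}\beta_{hm}\varepsilon_h\Big).$$
The last term is independent of $(X_1,X_C)$. If $\sum_{h\in S}z_h=0$, then $X_1$ and $X_m$ are independent given $X_C$, and the distribution is not perfect.

(a) By Proposition 8, the probability of a perfect distribution is at most $(kN^2+1)2^{-k}\le4m\,2^{2b-m}$.

(b) Let $Z$ count the nonempty zero-sum sets $S$ of even size, and put $\lambda=2^{m-2b}$. Split a set of even size into two halves. Their sums are independent, symmetric and identically distributed on at most $kN^2+1$ values. By the Cauchy-Schwarz inequality they cancel with probability at least $1/(mN^2)$. There are at least $2^{k-2}$ nonempty sets of even size, so $\mathbb EZ\ge\lambda/(16m)$.

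By Proposition 3, no value of $z_h$ has probability greater than $\tau/N^2$. A given nonempty set therefore has zero sum with probability at most $\tau/N^2$. Two distinct nonempty sets both have zero sum with probability at most $(\tau/N^2)^2$, because one of them has an element outside the other. Hence $\mathbb EZ^2\le\tau\lambda+\tau^2\lambda^2$, and
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\min\{1,\lambda\}}{512\,m^2\tau^2}.\qquad\square$$

**Proof of Theorem 3**: Let $T_{hv}$ be the sum, over directed paths from $h$ to $v$, of the products of their weights. Then $X_v=\sum_hT_{hv}\varepsilon_h$. Let $U$ be the set of all common ancestors of $i$ and $j$. Since $k\ge2$, neither $i$ nor $j$ belongs to $U$.

Let $S$ be a nonempty subset of the $k$ given ancestors, and put $C=U\setminus S$. Directed paths from a vertex $h\in S$ to $i$ and to $j$ meet $U$, and each other, only at $h$. Thus $i$ and $j$ are d-connected given $C$. The set $C$ contains all of its own ancestors, so conditioning on $X_C$ is the same as conditioning on $\varepsilon_C$. With common variance $\omega$,
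$$\mathrm{Cov}(X_i,X_j\mid X_C)=\omega\sum_{h\in S}T_{hi}T_{hj}.$$

There are at most $m^{\ell-1}$ directed paths from $h$ to each of $i$ and $j$. Hence $z_h=Q^{2\ell}T_{hi}T_{hj}$ is an integer of size at most $L=m^{2\ell-2}N^{2\ell}$.

Now negate the weights of the edges from $h$ to ancestors of $i$. This negates $T_{hi}$. It preserves $T_{hj}$, because no child of $h$ lies in $U$. It also preserves every other $z_{h'}$, because $h$ is not a descendant of another lowest common ancestor. Proposition 8 therefore applies, and $kL+1\le(mN)^{2\ell}$. □

**Proof of Theorem 4**: Put $p=d/m$, which tends to zero. Fix $0<\gamma<1/3$ and let $\nu=\lceil\gamma^2/p\rceil$. For large $m$ we have $2\nu p\le\frac12$ and $2\nu\le m$.

Take $i=m$ and $j=m-1$. We condition on their being non-adjacent, an event of probability $1-p$. Examine the other vertices in decreasing order, and say that a vertex *joins* if it is an ancestor of $i$ or $j$. We count $i$ and $j$ as having joined, and for now we allow an unlimited supply of earlier vertices. When $t$ vertices have joined, let $a_t$, $a'_t$ and $e_t$ count the ancestors of $i$, of $j$, and of both.

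*Many lowest common ancestors.* The children of the next vertex to join form a nonempty exchangeable subset of these $t$ vertices. This subset has more than one element with probability at most $tp$.

It follows that $a_t$ increases with probability at least $a_t/t$. So $a_t$ dominates the count of one color in a Pólya urn started with one ball of each color, and that count is uniform on $\{1,\dots,t-1\}$. Thus $\Pr(a_\nu\le\gamma\nu)\le2\gamma$, and likewise for $a'_\nu$.

It also follows that $e_t$ increases with probability at most $e_t/t+tp$. Hence $\mathbb E[e_{t+1}/(t+1)]\le\mathbb E[e_t/t]+p$, and so $\mathbb Ee_t\le t^2p$. Markov's inequality gives $\Pr(e_{2\nu}>\gamma\nu/2)\le8\gamma+o(1)$.

Suppose that $a_\nu,a'_\nu>\gamma\nu$, that $\nu\le t<2\nu$, and that $e_t\le\gamma\nu/2$. The next vertex to join is a lowest common ancestor if it has exactly two children among the $t$ vertices, one an ancestor of $i$ only and one an ancestor of $j$ only. Given the past, this has probability at least
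$$\frac{(\gamma\nu/2)^2\,p^2(1-p)^{2\nu}}{2\nu p}\ge\frac{\gamma^4}{16}.$$
By comparison with a binomial variable, with probability at least $1-12\gamma-o(1)$ the first $2\nu$ vertices to join include at least $\gamma^6/(32p)$ lowest common ancestors.

*Short paths.* The waiting times between joins are independent geometric variables with success probabilities $1-(1-p)^t\ge tp/2$. Their sum over $2\le t<2\nu$ has mean at most $2(\ln m)/p$ and variance $O(p^{-2})$. With probability $1-o(1)$, the first $2\nu$ joins therefore occur among the last $\lfloor3(\ln m)/p\rfloor\le m$ vertices, so the unlimited supply is not needed.

The expected number of directed paths with $\ell$ edges among these last vertices is at most $m(3\ln m)^\ell/\ell!$. This is $o(1)$ for $\ell=\lceil25\ln m\rceil$.

When all of these events occur, Theorem 3 bounds the probability of a perfect distribution by
$$2^{\,2\ell(b+\log_2m)-\gamma^6m/(32d)},$$
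which tends to zero by hypothesis. Since $\gamma$ is arbitrarily small, the theorem follows. □

**Proof of Theorem 5**: Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). We show by induction on $|W|$ that every cofactor $F_W(s,t)$ that is not identically zero is nonzero at the given weights.

If $s=t$, the polynomial $D$ of Proposition 6 evaluates to a nontrivial rational combination of such square roots. It is therefore nonzero, and so is the cofactor.

Let $s\ne t$. If only the term for $\bar s$ remains in Equation 2, the induction hypothesis applies directly. Otherwise $F_W(s,t)=xq_0+r_0$ for a weight $x$, where $q_0$ is a smaller cofactor whose value is nonzero by induction. The values of $q_0$ and $r_0$ lie in the field generated over $\mathbb Q$ by the other weights, and this field does not contain $x$. Hence $xq_0+r_0\ne0$.

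Equation 3 and Proposition 1 complete the proof. □
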